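\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for SGDM under Learning Rate and
Batch Size Schedules: An Inexact-Gradient Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence bound of Kondo and Iiduka for stochastic gradient descent with momentum (SGDM) under scheduled learning rates and batch sizes. We regard SGDM as gradient descent with an error and count the entire momentum term as part of that error. The descent lemma then shows that each step pays for the momentum error of the next. There is no Lyapunov function to design, no gradient--momentum cross term to cancel, and no separate argument for the first iteration. The proof gives the original constants over the whole original range of learning rates. It also covers unnormalized momentum and decreasing momentum coefficients.
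\end{abstract}

\section{Introduction}
In deep learning, stochastic gradient descent (SGD) \citep{robbins} is commonly run with momentum (SGDM). Two standard forms are the stochastic heavy-ball method (SHB), which goes back to \citet{polyak}, and normalized SHB (NSHB):
\[
\bm{\theta}_{t+1}=\bm{\theta}_t-\lambda_t\bm{m}_t,
\qquad
\bm{m}_t=
\begin{cases}
\beta\bm{m}_{t-1}+\nabla f_{B_t}(\bm{\theta}_t) & \text{(SHB)},\\
\beta\bm{m}_{t-1}+(1-\beta)\nabla f_{B_t}(\bm{\theta}_t) & \text{(NSHB)}.
\end{cases}
\]
The coefficient $\beta\in[0,1)$ is usually fixed, while the learning rate $\lambda_t$ and the size $b_t$ of the mini-batch $B_t$ follow schedules.

\citet{kondo} proved a single bound on the expected squared gradient norm that covers arbitrary batch sizes and both decaying and moderately increasing learning rates. Their rates for particular schedules are derived from this bound. Its proof introduces a Lyapunov function with an unknown coefficient, expands its increment, and solves for the coefficient that removes a cross term. Related Lyapunov functions were used by \citet{ochs} for deterministic methods and by \citet{barakat} for adaptive step sizes. The latter also restrict the growth of the step size, and they obtain a stochastic bound with different constants.

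Other analyses handle momentum in other ways. \citet{liu} combine an auxiliary sequence of iterates with a Lyapunov function, for constant or stagewise parameters. \citet{wang} obtain a nonconvex bound without a Lyapunov function, for constant parameters. \citet{karimireddy} and \citet{gao} show that the NSHB momentum tracks the gradient when $\lambda_t$ is at most of order $(1-\beta)/L$. These results have variance terms that improve as the learning rate decreases, but they do not cover the schedules of \citet{kondo}, where $\lambda_t$ can be close to $(1+\beta)/L$. The original proof is the only one we know for that bound.

In this work, we derive the bound from the usual one-step inequality for inexact gradient descent. We use that inequality in the form of \citet[Lemma~2]{li}; see also \citet{ajalloeian}. Our observation is that, if it is applied to $\bm{m}_t/(1-\beta)$ in place of the NSHB momentum $\bm{m}_t$, the momentum terms telescope at once.

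\medskip
\noindent\textbf{Our contributions are the following:}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \citet[Theorem~1]{kondo}, with the same constants and no additional hypothesis.
\item We obtain their bounds for SHB and for dynamic momentum (their Theorems~2 and~3) from the same argument.
\end{itemize}

\section{Preliminaries}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\R^d$, and $[n]:=\{1,\dots,n\}$.

\subsection{Empirical Risk Minimization}
The objective is the average $f:=\frac1n\sum_{i\in[n]}f_i$ of differentiable losses $f_i:\R^d\to\R$, which need not be convex. We work in the setting of \citet{kondo}.

\begin{assumption}\label{assum}
\leavevmode
\begin{itemize}
\item[(A1)] $\nabla f$ is $L$-Lipschitz for some $L>0$, and $f^\star:=\inf f>-\infty$.
\item[(A2)] A random index $\xi\in[n]$ satisfies $\E[\nabla f_\xi(\bm{\theta})]=\nabla f(\bm{\theta})$ and $\E\|\nabla f_\xi(\bm{\theta})-\nabla f(\bm{\theta})\|^2\le\sigma^2$ for every $\bm{\theta}\in\R^d$.
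\item[(A3)] The batch $B_t$ consists of independent copies $\xi_{t,1},\dots,\xi_{t,b_t}$ of $\xi$, drawn independently of the earlier batches, and $\nabla f_{B_t}:=\frac1{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}$.
\end{itemize}
\end{assumption}

\subsection{Mini-batch SHB and NSHB Optimizers}
Both methods start from a given $\bm{\theta}_0$ and $\bm{m}_{-1}=\bm{0}$, and run for $T\ge1$ steps with deterministic schedules $\lambda_t$ and $b_t$. Every random variable below takes finitely many values, so all expectations are finite. We denote the sampling noise by
\[
\bm{e}_t:=\nabla f_{B_t}(\bm{\theta}_t)-\nabla f(\bm{\theta}_t).
\]
We need only the two textbook facts used to analyze SGD without momentum. Their proofs are included in Appendix~\ref{app:facts}.

\begin{proposition}\label{prop}
Under Assumption~\ref{assum}, the following hold.
\begin{itemize}
\item[(i)] (Descent lemma) $f(\bm{\theta}+\bm{h})\le f(\bm{\theta})+\langle\nabla f(\bm{\theta}),\bm{h}\rangle+\frac L2\|\bm{h}\|^2$ for all $\bm{\theta},\bm{h}\in\R^d$.
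\item[(ii)] If $\bm{v}$ is determined by $B_0,\dots,B_{t-1}$, then $\E\|\bm{v}+\bm{e}_t\|^2\le\E\|\bm{v}\|^2+\sigma^2/b_t$.
\end{itemize}
\end{proposition}

\section{Convergence Analysis of Mini-batch SGDM}

\subsection{Momentum as a Gradient Error}
For NSHB, put $\bm{u}_t:=\bm{m}_t/(1-\beta)$ and $\alpha_t:=(1-\beta)\lambda_t$. This is the usual conversion to SHB, and it gives
\begin{equation}\label{eq:update}
\bm{\theta}_{t+1}=\bm{\theta}_t-\alpha_t\bm{u}_t,
\qquad
\bm{u}_t-\nabla f(\bm{\theta}_t)=\beta\bm{u}_{t-1}+\bm{e}_t,
\qquad
\bm{u}_{-1}=\bm{0}.
\end{equation}
We read \eqref{eq:update} as gradient descent with step size $\alpha_t$ and gradient error $\beta\bm{u}_{t-1}+\bm{e}_t$.

\subsection{General Convergence Bound}
\textbf{Condition on the learning rates:} We assume that, for some $c\ge1$ with $c\beta^2<1$,
\begin{equation}\label{eq:lr}
\lambda_{t+1}\le c\lambda_t
\quad\text{and}\quad
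0\le\lambda_t\le\frac{1-c\beta^2}{L(1-\beta)}
\qquad(0\le t\le T-1),
\end{equation}
where the unused value $\lambda_T$ is set to $0$. This is the condition of \citet{kondo}, except that we also allow the upper endpoint.

\begin{theorem}[Convergence bound for NSHB; \citealp{kondo}]\label{thm:main}
Let Assumption~\ref{assum} and \eqref{eq:lr} hold, and let $\sum_{t=0}^{T-1}\lambda_t>0$. Then the iterates of NSHB satisfy
\[
\min_{0\le t\le T-1}\E\|\nabla f(\bm{\theta}_t)\|^2
\le
\frac{2(f(\bm{\theta}_0)-f^\star)}{(1-\beta)\sum_{t=0}^{T-1}\lambda_t}
+\sigma^2\,\frac{\sum_{t=0}^{T-1}\lambda_t/b_t}{\sum_{t=0}^{T-1}\lambda_t}.
\]
\end{theorem}

\begin{proof}
The descent lemma and the identity $2\langle\bm{x},\bm{y}\rangle=\|\bm{x}\|^2+\|\bm{y}\|^2-\|\bm{y}-\bm{x}\|^2$ give
\begin{equation}\label{eq:descent}
\begin{aligned}
2\bigl(f(\bm{\theta}_t)-f(\bm{\theta}_{t+1})\bigr)
&\ge 2\alpha_t\langle\nabla f(\bm{\theta}_t),\bm{u}_t\rangle-L\alpha_t^2\|\bm{u}_t\|^2\\
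&=\alpha_t\|\nabla f(\bm{\theta}_t)\|^2
+\alpha_t(1-L\alpha_t)\|\bm{u}_t\|^2
-\alpha_t\|\beta\bm{u}_{t-1}+\bm{e}_t\|^2,
\end{aligned}
\end{equation}
where we used \eqref{eq:update}. By \eqref{eq:lr}, $\alpha_t(1-L\alpha_t)\ge c\beta^2\alpha_t\ge\beta^2\alpha_{t+1}$. Taking expectations and applying Proposition~\ref{prop}(ii) with $\bm{v}=\beta\bm{u}_{t-1}$, we get
\begin{equation}\label{eq:telescope}
2\,\E[f(\bm{\theta}_t)-f(\bm{\theta}_{t+1})]
\ge\alpha_t\Bigl(\E\|\nabla f(\bm{\theta}_t)\|^2-\frac{\sigma^2}{b_t}\Bigr)
+\beta^2\Bigl(\alpha_{t+1}\E\|\bm{u}_t\|^2-\alpha_t\E\|\bm{u}_{t-1}\|^2\Bigr).
\end{equation}
Sum over $t=0,\dots,T-1$. The last term telescopes to zero, since $\alpha_T=0$ and $\bm{u}_{-1}=\bm{0}$. As $f(\bm{\theta}_T)\ge f^\star$,
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T-1}\alpha_t\E\|\nabla f(\bm{\theta}_t)\|^2
\le2(f(\bm{\theta}_0)-f^\star)+\sigma^2\sum_{t=0}^{T-1}\frac{\alpha_t}{b_t}.
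\end{equation}
Divide by $\sum_t\alpha_t=(1-\beta)\sum_t\lambda_t$ and bound the minimum by the weighted average.
\end{proof}

\begin{remark}[Convergence bound for SHB]
SHB satisfies \eqref{eq:update} with $\bm{u}_t:=\bm{m}_t$ and $\alpha_t:=\lambda_t$. The same proof therefore gives Theorem~\ref{thm:main} for SHB, with the factor $1-\beta$ deleted from \eqref{eq:lr} and from the conclusion. This is Theorem~2 of \citet{kondo}.
\end{remark}

\section{Discussion}

\subsection{Comparison with the Lyapunov-Based Proof}
\citet{kondo} substitute the momentum recursion into $\langle\nabla f(\bm{\theta}_t),\bm{m}_t\rangle$ and $\|\bm{m}_t\|^2$ separately. Both expansions produce the cross term $\langle\nabla f(\bm{\theta}_t),\bm{m}_{t-1}\rangle$, which they identify as the main obstacle. To remove it, they introduce $f(\bm{\theta}_t)+A_{t-1}\|\bm{m}_{t-1}\|^2$, add two four-term inequalities, and solve for $A_t$. They then simplify the three remaining coefficients, check that $A_t\ge0$, and repeat the calculation for $t=0$.

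In \eqref{eq:descent}, the recursion is substituted only into the difference $\bm{u}_t-\nabla f(\bm{\theta}_t)$, from which the gradient drops out. The cross term never appears, so these steps are unnecessary.

Any telescoping sum can of course be read afterwards as a potential argument, and here this explains the original coefficient. For their choice $A_t=(\lambda_t-L(1-\beta)\lambda_t^2)/(2(1-\beta))$, we have
\[
2A_t\|\bm{m}_t\|^2=\alpha_t(1-L\alpha_t)\|\bm{u}_t\|^2.
\]
The term they construct is thus already present in \eqref{eq:descent}.

\subsection{Comparison with Gradient-Tracking Proofs}
The analyses of \citet{karimireddy} and \citet{gao} also treat momentum as an inexact gradient, but they measure the error of the normalized momentum:
\[
\bm{m}_t-\nabla f(\bm{\theta}_t)
=\beta\bigl(\bm{m}_{t-1}-\nabla f(\bm{\theta}_{t-1})\bigr)
+\beta\bigl(\nabla f(\bm{\theta}_{t-1})-\nabla f(\bm{\theta}_t)\bigr)
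+(1-\beta)\bm{e}_t.
\]
Controlling this error takes Young's inequality, a second use of smoothness, and a weighted combination of two recursions. In return, it captures the averaging of noise at small learning rates, which Theorem~\ref{thm:main} does not assert. The error in \eqref{eq:update} need not be small, but its momentum part is a multiple of the previous direction, and that suffices for Theorem~\ref{thm:main}.

\subsection{Extension to Dynamic Momentum Scheduling}
The proof uses the learning-rate condition only through $\beta^2\alpha_{t+1}\le\alpha_t(1-L\alpha_t)$ and $\alpha_t\ge0$. The first inequality, which is also implicit in the original proof, says that the momentum error at step $t+1$ costs no more than the extra decrease at step $t$. Since it involves only two consecutive steps, the argument extends to a varying momentum coefficient; see Appendix~\ref{app:dynamic}.

\section{Conclusion}
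We proved the general convergence bound of \citet{kondo} by treating momentum as a gradient error. After one rescaling, the descent lemma and the mini-batch variance bound give a telescoping inequality with exactly the original constants. The bound and the inexact-gradient inequality are both due to earlier work. Our contribution is the direct derivation of one from the other.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:facts}
(i) By (A1),
\[
f(\bm{\theta}+\bm{h})-f(\bm{\theta})-\langle\nabla f(\bm{\theta}),\bm{h}\rangle
=\int_0^1\langle\nabla f(\bm{\theta}+s\bm{h})-\nabla f(\bm{\theta}),\bm{h}\rangle\,ds
\le\int_0^1Ls\|\bm{h}\|^2\,ds=\frac L2\|\bm{h}\|^2.
\]
(ii) Condition on $B_0,\dots,B_{t-1}$, which fixes $\bm{v}$ and $\bm{\theta}_t$. By (A2) and (A3), $\bm{e}_t$ is then the average of $b_t$ independent mean-zero vectors, each with second moment at most $\sigma^2$. All mixed terms in $\|\bm{v}+\bm{e}_t\|^2$ therefore have conditional mean zero, and its conditional mean is at most $\|\bm{v}\|^2+\sigma^2/b_t$. Now take the total expectation. \qed

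\section{Extension to Dynamic Momentum Scheduling}\label{app:dynamic}
The following is Theorem~3 of \citet{kondo}, with its learning-rate conditions written into the statement. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Convergence bound for NSHB with dynamic momentum]
Let Assumption~\ref{assum} hold, and run NSHB with non-increasing deterministic coefficients $\beta_t\in[0,1)$ in place of $\beta$. Put $\lambda_T:=0$ and $\alpha_t:=(1-\beta_t)\lambda_t$. Suppose that $\sum_{t=0}^{T-1}\alpha_t>0$ and that, for some $c\ge1$, we have $\lambda_{t+1}\le c\lambda_t$ and $0\le L\alpha_t\le1-c\beta_{t+1}^2$ for $0\le t\le T-1$. Then
\[
\min_{0\le t\le T-1}\E\|\nabla f(\bm{\theta}_t)\|^2
\le\frac{2(f(\bm{\theta}_0)-f^\star)+\sigma^2\sum_{t=0}^{T-1}\alpha_t/b_t}{\sum_{t=0}^{T-1}\alpha_t}.
\]
\end{theorem}

\begin{proof}
Put $\beta_{-1}:=\beta_0$ and $\bm{u}_t:=\bm{m}_t/(1-\beta_t)$. Then \eqref{eq:update} and \eqref{eq:descent} hold with $\rho_t:=\beta_t(1-\beta_{t-1})/(1-\beta_t)$ in place of $\beta$. Since $1-\beta_t\le1-\beta_{t+1}$,
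\[
\rho_{t+1}^2\alpha_{t+1}
=\beta_{t+1}^2\frac{(1-\beta_t)^2}{1-\beta_{t+1}}\lambda_{t+1}
\le c\beta_{t+1}^2\alpha_t
\le\alpha_t(1-L\alpha_t).
\]
Hence \eqref{eq:telescope} holds with last term $\rho_{t+1}^2\alpha_{t+1}\E\|\bm{u}_t\|^2-\rho_t^2\alpha_t\E\|\bm{u}_{t-1}\|^2$. This again telescopes to zero, which gives \eqref{eq:sum}. Dividing by $\sum_t\alpha_t$ proves the claim.
\end{proof}

\end{document}
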